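# Least Order of Linear Filters for Delayed State Reconstruction in Controllable Systems with Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown input may reach the sensors only after several steps, so that the state must be estimated with a delay $r$. For square systems satisfying a rank condition, Chavan and Palanthandalam-Madapusi showed that a filter driven by the current measurement alone is asymptotically unbiased exactly when the invariant zeros lie inside the unit circle. We remove both restrictions and determine how much memory the task needs. For every discrete-time, linear time-invariant system that is $r$-delay invertible and minimum phase, we construct an asymptotically unbiased filter whose order $q_r$ is given by a rank formula. We also construct a periodic filter of order at most $q_r+1$ that converges from every starting time and has bounded error covariance. If the system is controllable from the unknown inputs, which may be arbitrary sequences, no linear filter of order below $q_r$ is asymptotically unbiased, even with time-varying gains. For controllable systems satisfying the original rank condition, we decide exactly when the extra state is needed. On an explicit family, every time-invariant filter needs asymptotically twice as many states as the periodic one.

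## 1. Introduction

Faults, disturbances and unmodeled couplings act on a dynamical system as inputs that can be neither measured nor predicted. Without noise, the estimation problem they pose is to recover the state and input of

$$x_{k+1}=Ax_k+He_k,\qquad y_k=Cx_k$$

from the outputs, with nothing assumed about $e_k$.

The earliest results concern inversion [2] and strong detectability [3]. Unbiased minimum-variance filters followed [4], [5], and their stability for non-square systems was characterized in [6]. For the model above, these filters require $CH$ to have full column rank.

A delay relaxes this requirement. It is known that a stable observer with delay $r$ exists exactly when the system is $r$-delay invertible and minimum phase, that is, has all its invariant zeros in the open unit disc [7], [8]. Stochastic, deadbeat and data-driven designs appear in [9]–[12]. The designs in [8]–[12] process a window of measurements, which has to be stored in addition to the observer state.

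Chavan and Palanthandalam-Madapusi [1] proposed a delayed filter that stores no window. Their main result [1, Theorem 2.2] ties its convergence to the invariant zeros. It requires a square system and a rank condition stronger than invertibility. They observed that the result fails for non-square systems and left that case open. They also conjectured that only one delay can satisfy their rank condition.

These results raise the question of how much memory is necessary. If stability is ignored, time-invariant model matching of least order is classical [14], [15]. Stability can force a larger order, and minimum-order observer design remains an active subject [16]. We show that, for delayed state reconstruction in controllable systems, stability costs at most one state once periodic gains are allowed.

The paper makes three contributions.

1. Theorem 2.2 extends the zero criterion of [1] to all $r$-delay invertible systems, using filters of order $q_r$ and $q_r+1$. For controllable systems, $q_r$ is a lower bound for all linear filters. The existence criterion is that of [7], [8]; the orders and their optimality are what we add.
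2. Under the rank condition of [1], Theorem 2.3 gives the exact convergence condition for the filter of [1] on non-square systems, assuming positive definite sensor noise and initial covariances. Theorem 3.1 gives the exact least order of a convergent filter for controllable systems.
3. Theorem 4.1 shows that time-invariant filters, including those of [8], can need asymptotically twice the least order. A variant of the same example disproves the conjecture in [1].

Several tools come from earlier work. Lemma 2.3 is a form of the minimal-basis construction [14], [15], and Lemma 3.1 is a form of Luenberger's order reduction [13]. The correction in Theorem 2.2 uses parity relations [18]. The idea of removing fixed modes by periodic gains goes back to decentralized control [17].

We begin with the class of filters.

## 2. Unbiased Filters with General Delay and Order

Consider

$$x_{k+1}=Ax_k+He_k+w_k,\qquad y_k=Cx_k+v_k, \tag{2.1}$$

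where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$, $e_k\in\mathbb R^p$ and $\operatorname{rank}H=p\ge1$. The input is an arbitrary deterministic sequence, not necessarily bounded. The noises are zero-mean and white, with covariances $Q$ and $R$. They are uncorrelated with each other and with $x_0$, which has finite covariance. As in [1], known inputs are omitted.

An *invariant zero* of $(A,H,C)$ is a $\lambda\in\mathbb C$ such that

$$(\lambda I-A)\nu=H\mu,\qquad C\nu=0$$

for some $\nu\ne0$ and some $\mu$. We call $\nu$ its direction. For left-invertible systems this is the usual definition.

Fix $r\ge0$. A *filter of order $q$* is a recursion

$$\xi_{t+1}=F_t\xi_t+G_ty_{t+r},\qquad \hat x_t=J_t\xi_t+D_ty_{t+r},\qquad \xi_t\in\mathbb R^q,\quad t\ge0, \tag{2.2}$$

with prescribed matrices. The order counts all data carried from one step to the next, including any stored measurements. The clock is not counted.

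**Definition 2.1.** The filter is *asymptotically unbiased* if $\mathbb E[x_t-\hat x_t]\to0$ for all initial conditions and inputs. It is *unbiased in finite time* if this mean vanishes after a fixed time. It is *convergent* if it is asymptotically unbiased when started at any time $t_*\ge0$ from any $\xi_{t_*}$.

The means obey the noise-free equations, so we set the noises to zero except when discussing covariances.

Let $S_{r,j}$ be the block matrix

$$S_{r,j}=\big[\,CA^{r-a-b}H\,\big]_{0\le a\le j,\ 0\le b\le r},$$

where blocks with a negative exponent are zero. Deleting its first block column gives $S_{r-1,j}$. Put

$$\pi_j=\operatorname{rank}S_{r,j}-\operatorname{rank}S_{r-1,j}.$$

Then $\pi_j=p$ exactly when $S_{r,j}\operatorname{col}(e_0,\dots,e_r)=0$ forces $e_0=0$. Hence $\pi_j=p$ implies $\pi_{j+1}=p$. Also, $\pi_j=\pi_r$ for $j\ge r$. The rank condition of [1] is $\pi_0=p$, while *$r$-delay invertibility* [2] is $\pi_r=p$.

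Let the rows of $N$ be a basis of the left null space of $S_{r-1,0}$, with $N=I$ if $r=0$. Define

$$C_1=NCA^r,\qquad q_r=n-\operatorname{rank}C_1+\sum_{j=1}^{r-1}(p-\pi_j). \tag{2.3}$$

### A. Necessary Conditions for Unbiasedness

A *trajectory* is a noise-free solution of (2.1), identified with its free coordinates $\tau=(x_0,e_0,e_1,\dots)$. A *functional* is a linear function of finitely many coordinates. The entries of $x_k$ and $y_k$ are functionals. We write $\langle\cdot\rangle$ for the span of entries and $\sigma$ for the time shift, so that $\sigma x_k=x_{k+1}$.

We often use the following *duality*: if a functional vanishes wherever finitely many others vanish, it is a linear combination of them.

With $\mathcal X_{-1}=0$, define

$$\mathcal X_j=\langle x_0,\dots,x_j\rangle=\langle x_0,e_0,\dots,e_{j-1}\rangle,\qquad \mathcal Y_j=\langle y_r,\dots,y_{r+j}\rangle,$$

$$\mathcal E_j=\{a\in\mathbb R^{1\times n}: ax_j\in\mathcal X_{j-1}+\mathcal Y_j\},\qquad d_j=n-\dim\mathcal E_j .$$

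**Lemma 2.1.** *We have $\mathcal E_j\subseteq\mathcal E_{j+1}$, the space $\mathcal E_0$ is the row space of $C_1$, and $d_j=p-\pi_j$ for $j\ge1$. In particular, if $\pi_r=p$, then $\sum_{j\ge0}d_j=q_r$.*

**Proof.** The inclusion follows by applying $\sigma$. Since

$$y_r=CA^rx_0+S_{r-1,0}\operatorname{col}(e_0,\dots,e_{r-1}),$$

we have $\mathcal X_0\cap\mathcal Y_0=\langle Ny_r\rangle=\langle C_1x_0\rangle$. For $j\ge1$,

$$\operatorname{col}(y_{r+j},\dots,y_r)\equiv S_{r,j}\operatorname{col}(e_{j-1},\dots,e_{j+r-1})\pmod{\mathcal X_{j-1}}.$$

Therefore

$$\dim(\mathcal X_{j-1}+\mathcal Y_j)=n+(j-1)p+\operatorname{rank}S_{r,j},$$

$$\dim(\mathcal X_j+\mathcal Y_j)=n+jp+\operatorname{rank}S_{r-1,j}.$$

The second dimension exceeds the first by $d_j$. ∎

**Lemma 2.2.** *Let (2.2) be asymptotically unbiased. There is a $t_0$ such that $\hat x_t=x_t$ for all $t$ whenever $x_0=0$, $\xi_0=0$ and $e_j=0$ for $j<t_0$.*

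**Proof.** With zero initial conditions, $x_t-\hat x_t=\sum_{j<t+r}E_{tj}e_j$ for certain matrices $E_{tj}$. Suppose that infinitely many $j$ have $E_{tj}\ne0$ for some $t$. Choose pairs $(t_i,j_i)$ with $E_{t_ij_i}\neq0$ and $j_{i+1}\ge t_i+r$. Then $t_i\to\infty$, and $e_{j_{i+1}},e_{j_{i+2}},\dots$ do not affect the error at time $t_i$. Choose $e_{j_1},e_{j_2},\dots$ in turn, with all other inputs zero, so that the error at each $t_i$ has norm at least one. This contradicts asymptotic unbiasedness. ∎

Call the runs in Lemma 2.2 *late runs*. If $(A,H)$ is controllable and $t\ge t_0+n$, every trajectory $\tau$ is the tail, from time $t$, of a late run that depends linearly on $\tau$.

**Theorem 2.1.** *Let (2.2) be asymptotically unbiased. Then:*

*i) $\pi_r=p$;*

*ii) all invariant zeros lie in the open unit disc, and they lie at the origin if the filter is unbiased in finite time;*

*iii) if $(A,H)$ is controllable, then $q\ge q_r$.*

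**Proof.** i) If $\pi_r<p$, some input with $e_0\ne0$ gives $y_0=\dots=y_{r+1}=0$ from $x_0=0$. Apply this input from time $t_0$ in a late run. Then $\hat x_{t_0+1}=0\ne x_{t_0+1}$, a contradiction.

ii) For a zero $\lambda$ with direction $\nu$, the real and imaginary parts of $\lambda^t\nu$ are state sequences with zero output. Started from $\xi_0=0$, the filter returns $\hat x_t=0$ on both.

iii) Consider the trajectories on which $\mathcal X_{j-1}+\mathcal Y_j$ vanishes. By duality, their values $x_j$ form the subspace annihilated by $\mathcal E_j$, which has dimension $d_j$. For each $j$, choose $d_j$ of these trajectories with linearly independent values $x_j$.

Take a nontrivial combination $\tau$ of all the chosen trajectories, and let $j$ be the least index that occurs in it. Then

$$y_r(\tau)=\dots=y_{r+j}(\tau)=0,\qquad x_j(\tau)\ne0. \tag{2.4}$$

So the chosen trajectories span a space $\mathcal T$ of dimension $q_r$.

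Fix $t\ge t_0+n$ and realize each $\tau\in\mathcal T$ as the tail of a late run. The map $\tau\mapsto\xi_t$ is linear. If it vanished at some $\tau\ne0$, then (2.2) and (2.4) would give $\hat x_{t+j}=0\ne x_{t+j}$. It is therefore injective. ∎

### B. Sufficient Conditions for Unbiasedness

We first build a model of order $q_r$ without regard to stability, and then stabilize it.

**Lemma 2.3.** *If $\pi_r=p$, there are a column $\theta$ of $q_r$ functionals in $\mathcal X_r$ and constant matrices $F,G,J,D$ such that*

$$\sigma\theta=F\theta+Gy_r,\qquad x_0=J\theta+Dy_r. \tag{2.5}$$

**Proof.** Choose a basis $a_1,\dots,a_n$ of $\mathbb R^{1\times n}$ that contains a basis of each $\mathcal E_j$. Let $\kappa_i$ be the least $j$ with $a_i\in\mathcal E_j$. Exactly $d_j$ of the $\kappa_i$ exceed $j$, so $\sum_i\kappa_i=q_r$. There are rows $\alpha_{i,s}$ and $\beta_{i,s}$ with

$$a_ix_{\kappa_i}=\sum_{s<\kappa_i}\alpha_{i,s}x_s+\sum_{s\le\kappa_i}\beta_{i,s}y_{r+s}. \tag{2.6}$$

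Define

$$\theta_{i,0}=a_ix_0-\beta_{i,\kappa_i}y_r,$$

$$\theta_{i,h}=\sigma\theta_{i,h-1}-\alpha_{i,\kappa_i-h}x_0-\beta_{i,\kappa_i-h}y_r\qquad(1\le h\le\kappa_i).$$

Equation (2.6) says that $\theta_{i,\kappa_i}=0$. Let $\theta$ list the $\theta_{i,h}$ with $0\le h<\kappa_i$. The first definition gives $\langle x_0\rangle\subseteq\langle\theta,y_r\rangle$. The second then gives $\langle\sigma\theta\rangle\subseteq\langle\theta,y_r\rangle$. This proves (2.5).

Finally, let $h$ be least with $\langle\theta\rangle\subseteq\mathcal X_h$. If $h>r$, then $\sigma\theta$ involves $e_h$ while $F\theta+Gy_r$ does not. Hence $h\le r$. ∎

Let $\mathcal Z$ be the space of trajectories with $y_k=0$ for all $k\ge r$, and put

$$\mathcal U=\{\theta(\tau):\tau\in\mathcal Z\}\subseteq\mathbb R^{q_r}.$$

**Lemma 2.4.** *i) $F\mathcal U\subseteq\mathcal U$, and every nonzero eigenvalue of $F|_{\mathcal U}$ is an invariant zero.*

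*ii) If a row $c$ annihilates $\mathcal U$, then $c\theta=\sum_{s=0}^{n-1}\gamma_sy_{r+s}$ for some rows $\gamma_s$.*

**Proof.** i) The space $\mathcal Z$ is shift invariant and $\sigma\theta=F\theta$ on it, so $F\mathcal U\subseteq\mathcal U$. After complexifying, let $u=\theta(\tau)\ne0$, with $\tau\in\mathcal Z$, satisfy $Fu=\lambda u$ and $\lambda\ne0$. By (2.5), $x_s(\tau)=\lambda^s\nu$, where $\nu=Ju$. If $\nu=0$, then $\tau=0$ because $H$ is injective, which is impossible. Moreover $\lambda\nu=A\nu+He_0$ and $\lambda^rC\nu=y_r=0$. So $\lambda$ is an invariant zero.

ii) Let $\mathcal V_h$ be the set of states from which some input keeps the first $h$ outputs at zero. Then

$$\mathcal V_0=\mathbb R^n,\qquad \mathcal V_{h+1}=\{x\in\ker C:Ax\in\mathcal V_h+\operatorname{im}H\}.$$

This sequence decreases and is constant once two consecutive terms agree. Thus $\mathcal V_n=\mathcal V_{n+1}$, and from $\mathcal V_n$ the output can be kept at zero forever.

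Suppose a trajectory has $y_r=\dots=y_{r+n-1}=0$. Then $x_r\in\mathcal V_n$, so a change of $e_r,e_{r+1},\dots$ turns it into a member of $\mathcal Z$. The change does not affect $\theta$, whose entries lie in $\mathcal X_r$. Hence $c\theta$ vanishes on the trajectory, and duality gives the claim. ∎

We can now state the main result.

**Theorem 2.2.** *An asymptotically unbiased filter with delay $r$ exists if and only if $\pi_r=p$ and all invariant zeros of $(A,H,C)$ lie in the open unit disc. In that case:*

*i) There is an asymptotically unbiased filter of order $q_r$. If $(A,H)$ is controllable, there is none of smaller order.*

*ii) There is a convergent filter of order at most $q_r+1$, periodic with period at most $\max(1,nq_r)$, whose error covariance is bounded.*

*Both filters have bias $O(\rho^t)$ for every $\rho>0$ that exceeds the moduli of the invariant zeros. They are unbiased in finite time if and only if every invariant zero is at the origin.*

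**Proof.** The necessity statements and the lower bound are Theorem 2.1. For the rest, take $\theta,F,G,J,D$ from Lemma 2.3 and write $q=q_r$. If $q=0$, use $\hat x_t=Dy_{t+r}$. Assume $q\ge1$, and put $\theta_t=\sigma^t\theta$ and $\delta_t=\theta_t-\xi_t$.

Both filters will use the estimate $\hat x_t=J\xi_t+Dy_{t+r}$, so that $x_t-\hat x_t=J\delta_t$. Under the *nominal update*

$$\xi_{t+1}=F\xi_t+Gy_{t+r},$$

we have $\delta_{t+1}=F\delta_t$. By Lemma 2.4 i), all the assertions about the bias follow if, after a fixed number of steps, $\delta_t$ lies in $\mathcal U$ and the update is nominal.

i) Let $\Pi$ be a projection of $\mathbb R^q$ with kernel $\mathcal U$. By (2.5),

$$\theta_n-F^n(I-\Pi)\theta_0=F^n\Pi\theta_0+\sum_{s=0}^{n-1}F^{n-1-s}Gy_{r+s}.$$

By Lemma 2.4 ii), the right side equals $\sum_{s<n}G_sy_{r+s}$ for some matrices $G_s$. Use these matrices in the first $n$ steps, with $F_0=0$ and $F_s=I$ for $0<s<n$. Then $\delta_n=F^n(I-\Pi)\theta_0\in\mathcal U$. Use the nominal update afterwards.

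ii) *Choice of corrections.* Put $\mathcal R_0=\mathbb R^q$. For $i=1,\dots,q$, define a column $b_i$ and a row $c_i$ as follows. If $\mathcal R_{i-1}=\mathcal U$, let both be zero. Otherwise choose $u\in\mathcal R_{i-1}\setminus\mathcal U$, choose $c_i$ with $c_i\mathcal U=0$ and $c_iu=1$, and let $b_i=F^nu$. In both cases put

$$\mathcal R_i=(F^n-b_ic_i)\mathcal R_{i-1}+\mathcal U .$$

The matrix $F^n-b_ic_i$ agrees with $F^n$ on $\mathcal U$ and annihilates $u$. So $\dim(\mathcal R_i/\mathcal U)$ decreases strictly until it is zero, and $\mathcal R_q=\mathcal U$. Consequently

$$\Psi=(F^n-b_qc_q)\cdots(F^n-b_1c_1)$$

maps $\mathbb R^q$ into $\mathcal U$ and equals $F^{nq}$ on $\mathcal U$. By Lemma 2.4 i), $\Psi$ is Schur stable.

*The filter.* By Lemma 2.4 ii), write $c_i\theta=\sum_{s<n}\gamma_{i,s}y_{r+s}$. Divide each period of length $nq$ into $q$ rounds of $n$ steps, and add one scalar state $\zeta$. If round $i$ begins at time $t$, set

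$$\zeta_{t+1}=-c_i\xi_t+\gamma_{i,0}y_{t+r},\qquad \zeta_{t+s+1}=\zeta_{t+s}+\gamma_{i,s}y_{t+s+r}\quad(0<s<n).$$

Update $\xi$ nominally, except that the last step of the round also adds $b_i\zeta_{t+n}$. That scalar is a linear function of the current filter state and the current measurement. So this is a periodic filter of the form (2.2), of order $q+1$.

By construction, $\zeta_{t+n}=c_i\theta_t-c_i\xi_t=c_i\delta_t$, whatever the value of $\zeta_t$. Therefore

$$\delta_{t+n}=(F^n-b_ic_i)\delta_t,$$

and a complete period multiplies $\delta$ by $\Psi$. Wherever the filter is started, $\delta$ lies in $\mathcal U$ after the first complete period. All later corrections are zero, because $c_i\mathcal U=0$. Hence the filter is convergent.

*Noise.* In a noisy run, let $\theta_t$ be the same linear function of $(x_t,e_t,\dots,e_{t+r-1})$ as before. Each identity used above then holds up to a fixed linear combination of finitely many noise samples. Thus

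$$\delta_{(h+1)nq}=\Psi\delta_{hnq}+\omega_h,$$

where $\omega_h$ has bounded covariance. Since $\Psi$ is Schur stable, the triangle inequality in mean square bounds the covariance of $\delta$ at the start of each period. The same identities then bound the error covariance within each period. ∎

If $\pi_0=p$, then $\operatorname{rank}C_1H=p$, so $q_r+1\le n-p+1\le n$. Hence, wherever the $n$-state filter of [1] is defined, the zero criterion can be met for non-square systems with no increase in order.

### C. Input Reconstruction

**Corollary 2.1.** *Under the conditions of Theorem 2.2, the pair $(x_t,e_{t-1})$ can be estimated, with the properties stated there, by filters of orders $q_r+p$ and at most $q_r+p+1$, respectively. If $(A,H)$ is controllable and $A$ is invertible, every asymptotically unbiased filter for this pair has order at least $q_r+p$.*

**Proof.** Store the $p$ numbers $H^\dagger A\hat x_{t-1}$ and put $\hat e_{t-1}=H^\dagger(\hat x_t-A\hat x_{t-1})$. With $\varepsilon_t=x_t-\hat x_t$,

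$$e_{t-1}-\hat e_{t-1}=H^\dagger(\varepsilon_t-A\varepsilon_{t-1}-w_{t-1}),$$

which proves the first claim.

The pair $(x_t,e_{t-1})$ is the state of the system $\big(\operatorname{diag}(A,0),\operatorname{col}(H,I),[C\ \ 0]\big)$. Under the stated assumptions, this system is controllable by the eigenvector test. It has the same Markov parameters as $(A,H,C)$, and $C_1$ becomes $[C_1\ \ 0]$. Its number (2.3) is therefore $q_r+p$, and Theorem 2.1 iii) applies. ∎

### D. The Filter of [1] for Non-square Systems

Assume $\pi_0=p$. The filter of [1] is

$$\hat x_t=A\hat x_{t-1}+L_t(y_{t+r}-CA^{r+1}\hat x_{t-1}),\qquad t\ge1. \tag{2.7}$$

A gain is *admissible* if $L_tS_{r,0}=[H\ \ 0\ \cdots\ 0]$. With $\Phi(L)=A-LCA^{r+1}$, admissible gains give

$$\varepsilon_t=\Phi(L_t)\varepsilon_{t-1}+(I-L_tCA^r)w_{t-1}-\sum_{j=1}^rL_tCA^{r-j}w_{t-1+j}-L_tv_{t+r}. \tag{2.8}$$

The gain of [1, Theorem 2.3] is the admissible $L_t$ that minimizes the trace of

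$$P_t=\Phi(L_t)P_{t-1}\Phi(L_t)^{\rm T}+(I-L_tCA^r)Q(I-L_tCA^r)^{\rm T}+L_t\bar RL_t^{\rm T}, \tag{2.9}$$

where $\bar R=R+\sum_{j<r}CA^jQ(CA^j)^{\rm T}$. For $r\ge1$, $P_t$ need not be the true error covariance, because $\varepsilon_{t-1}$ is correlated with the noise in (2.8); compare [9].

The next lemma is standard in the theory without delay (see [3], [6]).

**Lemma 2.5.** *Let $\operatorname{rank}\bar CH=p$, and consider the matrices $K$ with $K\bar CH=H$.*

*i) If $\lambda$ is an invariant zero of $(A,H,\bar C)$ with direction $\nu$, then $(I-K\bar C)A\nu=\lambda\nu$ for every such $K$.*

*ii) If all these zeros lie in the open unit disc, some such $K$ makes $(I-K\bar C)A$ Schur stable.*

**Proof.** Part i) follows from $(I-K\bar C)H=0$ and $\bar C\nu=0$.

For ii), put $A_1=A-H(\bar CH)^\dagger\bar CA$. For arbitrary $K'$, the matrix

$$K=H(\bar CH)^\dagger+K'\big(I-\bar CH(\bar CH)^\dagger\big)$$

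satisfies $K\bar CH=H$ and $(I-K\bar C)A=A_1-K'\bar CA_1$. If $A_1\nu=\lambda\nu$ and $\bar CA_1\nu=0$, with $\lambda\ne0$ and $\nu\neq0$, then $\bar C\nu=0$ and $\lambda$ is an invariant zero. Hence $(A_1,\bar CA_1)$ is detectable. ∎

**Theorem 2.3.** *Let $\pi_0=p$, $R>0$ and $P_0>0$. The following are equivalent.*

*i) Some sequence of admissible gains makes (2.7) asymptotically unbiased.*

*ii) The gain of [1, Theorem 2.3] makes (2.7) asymptotically unbiased.*

*iii) All invariant zeros of $(A,H,NC)$ lie in the open unit disc.*

**Proof.** The admissible gains are the matrices $L=KN$ with $KC_1H=H$, and for them $\Phi(L)=(I-KC_1)A$. We have $NCA^jH=0$ for $j<r$. Therefore $(\lambda I-A)\nu=H\mu$ implies $C_1\nu=\lambda^rNC\nu$. So $(A,H,NC)$ and $(A,H,C_1)$ have the same nonzero invariant zeros.

By Lemma 2.5 i), the direction of such a zero is an eigenvector of every $\Phi(L_t)$, with eigenvalue $\lambda$. Thus i) implies iii). Clearly ii) implies i).

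Assume iii). By Lemma 2.5 ii), there is an admissible $L^*$ with $\Phi(L^*)$ Schur stable. Let the rows of $\Gamma$ be a basis of the left null space of $S_{r,0}$. If that space is zero, then $L_t=L^*$ and we are done. Otherwise $L_t=L^*+K_t\Gamma$, where $K_t$ is unconstrained.

The matrix $P_t$ is the covariance of the auxiliary process

$$\tilde\varepsilon_t=\Phi(L_t)\tilde\varepsilon_{t-1}+(I-L_tCA^r)\tilde w_t-L_t\tilde v_t.$$

Here $\tilde\varepsilon_0$ and all the $\tilde w_t,\tilde v_t$ are independent and centered, with covariances $P_0$, $Q$ and $\bar R$. The gain $K_t$ enters only through the term $-K_t\iota_t$, where

$$\iota_t=\Gamma(CA^{r+1}\tilde\varepsilon_{t-1}+CA^r\tilde w_t+\tilde v_t).$$

Minimizing $\operatorname{tr}P_t$ is thus a linear regression on $\iota_t$. It follows that $\tilde\varepsilon_t$ is uncorrelated with $\iota_t$, and that $P_t$ is at most the right side of (2.9) evaluated at $L^*$. Hence $P_t$ is bounded, and so is the covariance of $\iota_t$. Since $L_t\bar RL_t^{\rm T}\le P_t$, the sequence $K_t$ is bounded too.

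By induction, $\tilde\varepsilon_t$ is uncorrelated with $\iota_1,\dots,\iota_t$, so the $\iota_t$ are mutually uncorrelated. Put $\Psi_t=\Phi(L_t)\cdots\Phi(L_1)$. Bessel's inequality shows that

$$\mathbb E[\iota_t\tilde\varepsilon_0^{\rm T}]=\Gamma CA^{r+1}\Psi_{t-1}P_0$$

is square summable. Since $P_0>0$, the last term of

$$\Psi_t=\Phi(L^*)\Psi_{t-1}-K_t\Gamma CA^{r+1}\Psi_{t-1}$$

tends to zero. Therefore $\Psi_t\to0$. By (2.8), $\mathbb E\varepsilon_t=\Psi_t\mathbb E\varepsilon_0$, which proves ii). ∎

## 3. Existence of a Convergent Filter of Order $q_r$

For controllable systems, Theorem 2.2 leaves two possible values for the least order of a convergent filter. We decide between them when $\pi_1=p$. This includes every system that satisfies the rank condition of [1].

**Lemma 3.1.** *Let a column $\theta$ of functionals, of any length, satisfy (2.5) with $F$ Schur stable. Then (2.5) also holds, with a Schur stable matrix, for a column $\theta'$ of length $\dim\big((\langle\theta\rangle+\mathcal Y_0)/\mathcal Y_0\big)$ whose entries are linearly independent modulo $\mathcal Y_0$.*

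**Proof.** Let $\mathcal K=\{\theta(\tau):y_r(\tau)=0\}$. By duality, its annihilator is $\{c:c\theta\in\mathcal Y_0\}$, so its dimension is the stated length. Choose an inner product in which $F$ is a strict contraction, and let $\Pi$ be the orthogonal projection onto $\mathcal K$. By duality, $(I-\Pi)\theta=Ey_r$ for some $E$. Then $\theta'=\Pi\theta$ satisfies

$$\sigma\theta'=\Pi F\theta'+\Pi(FE+G)y_r,\qquad x_0=J\theta'+(JE+D)y_r.$$

The map $\Pi F$ is a strict contraction of $\mathcal K$. Write $\theta'$ in a basis of $\mathcal K$. It takes every value on trajectories with $y_r=0$, so its entries are independent modulo $\mathcal Y_0$. ∎

For $r\ge1$, let the rows of $N_2$ be a basis of the left null space of $S_{r-1,1}$, and put

$$C_2=N_2\operatorname{col}(CA^r,CA^{r-1}).$$

Since

$$\operatorname{col}(y_{r+1},y_r)=\operatorname{col}(CA^r,CA^{r-1})\,x_1+S_{r-1,1}\operatorname{col}(e_1,\dots,e_r), \tag{3.1}$$

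we have $\mathcal X_1\cap\mathcal Y_1=\langle C_2x_1\rangle$ and $\operatorname{rank}C_2H=\pi_1$. For $r=0$, put $C_2=C$.

**Theorem 3.1.** *Let $(A,H)$ be controllable, let $\pi_1=p$, and let all invariant zeros of $(A,H,C)$ lie in the open unit disc. If all invariant zeros of $(A,H,C_2)$ also lie there, the least order of a convergent filter is $q_r=n-\operatorname{rank}C_1$, and a time-invariant filter attains it. Otherwise the least order is $q_r+1$.*

**Proof.** Here $q_r=d_0$. In the first case, Lemma 2.5 gives a $K$ with $KC_2H=H$ and $\Phi=(I-KC_2)A$ Schur stable. Then

$$x_1=\Phi x_0+KC_2x_1=\Phi x_0+\Lambda_0y_{r+1}+\Lambda_1y_r$$

for some $\Lambda_0,\Lambda_1$. So $\theta=x_0-\Lambda_0y_r$ satisfies (2.5) with $F=\Phi$. Lemma 3.1 reduces its length to $\dim\big((\mathcal X_0+\mathcal Y_0)/\mathcal Y_0\big)=d_0$. The nominal filter of the reduced model is convergent, and its order is least by Theorem 2.1.

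In the second case $r\ge1$. Let $\lambda$ be a zero of $(A,H,C_2)$ with $|\lambda|\ge1$ and direction $\nu$. Suppose a convergent filter of order $d_0$ exists, and let $t\ge t_0+n$.

On trajectories with $y_r=0$, the state $x_0$ ranges over $\ker C_1$, which has dimension $d_0$. Realizing these trajectories as tails of late runs gives $\ker C_1\subseteq\operatorname{im}J_t$. Since $J_t$ has $d_0$ columns, it is injective.

Next, $C_2\nu=0$ means that $\operatorname{col}(CA^r,CA^{r-1})\nu\in\operatorname{im}S_{r-1,1}$. By (3.1), there is a complex trajectory with

$$x_0=\nu,\qquad x_1=\lambda\nu,\qquad y_r=y_{r+1}=0.$$

Realize it as the tail of a late run from time $t$, and let $u_t$ be the filter state at that time. Then $J_tu_t=\nu$ and $J_{t+1}F_tu_t=\lambda\nu$. This holds for every $t\ge t_0+n$, so injectivity gives

$$F_tu_t=\lambda u_{t+1}.$$

Now start the filter at $t_*=t_0+n$ from $u_{t_*}$, with the system at rest. It returns $\hat x_t=\lambda^{t-t_*}\nu$, whose real or imaginary part fails to tend to zero. This contradicts convergence. Theorem 2.2 completes the proof. ∎

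## 4. Examples Comparing Periodic and Time-Invariant Filters

Fix $m\ge1$ and $r\ge2$, and let $\eta^0,\dots,\eta^m$ be scalar sequences. The state $x_k$ consists of the shift registers

$$(\eta^0_{k-r},\dots,\eta^0_k),\qquad (\eta^i_{k-r-1},\dots,\eta^i_k)\quad(1\le i\le m).$$

The unknown inputs are $e^i_k=\eta^i_{k+1}$ for $0\le i\le m$. The outputs are

$$y^0_k=\eta^0_{k-r},\qquad y^i_k=\eta^i_{k-r}-2\eta^i_{k-r-1},\qquad \bar y^i_k=\eta^i_k\qquad(1\le i\le m).$$

Thus $p=m+1$, $l=2m+1$ and $n=p(r+2)-1$.

**Theorem 4.1.** *This system is controllable, has no invariant zeros, and satisfies $\pi_0=p$. No asymptotically unbiased filter has delay less than $r$. At delay $r$:*

*i) no admissible gains make the filter (2.7) asymptotically unbiased;*

*ii) the least order of a convergent filter is $p(r+1)$;*

*iii) the least order of an asymptotically unbiased time-invariant filter is $lr$.*

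*The ratio $lr/(p(r+1))$ tends to $2$ as $m,r\to\infty$.*

**Proof.** Shift registers are controllable. In a zero direction, each register holds a geometric progression with ratio $\lambda$. The output $y^0$ forces the first register to vanish. The outputs $y^i$ and $\bar y^i$ force the others to vanish, because $\lambda-2$ and $\lambda^{r+1}$ have no common root.

The input $e^0_0$ first affects the output at time $r+1$. So smaller delays are excluded by Theorem 2.1 i). We may take $N$ to select $y^0,\dots,y^m$, and then $C_1H=I$. Hence $\pi_0=p$ and

$$q_r=n-p=p(r+1)-1.$$

Every functional is a finite combination of the $\eta^i_s$. Define its *degree* as the largest $s$ that occurs. The shift $\sigma$ raises the degree by one, and $\mathcal X_j$ consists of the functionals of degree at most $j$.

i), ii) Consider the trajectory with $\eta^1_s=2^s$ and all other sequences zero. The outputs $y^0,\dots,y^m$ vanish on it, so $2$ is a zero of $(A,H,NC)$. The implication from i) to iii) in Theorem 2.3, which does not involve the covariances, proves i).

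Since $r\ge2$, a member of $\mathcal X_1\cap\mathcal Y_1$ cannot involve the outputs $\bar y^i$. So $2$ is also a zero of $(A,H,C_2)$, and Theorem 3.1 proves ii).

iii) The outputs $y_0,\dots,y_r$ determine $x_0$: the $y^0_k$ give the first register, and $\bar y^i_0,y^i_r,\dots,y^i_0$ give register $i$ recursively. Storing $r$ past outputs therefore yields a filter of order $lr$.

For the lower bound, take an asymptotically unbiased time-invariant filter of order $q$. Removing its unobservable part does not increase the order, so assume $(F,J)$ is observable. Since $JF^t\to0$, the matrix $F$ is Schur stable.

By observability, $\xi_t$ is a fixed linear function of finitely many estimates and measurements $\hat x_{t+s},y_{t+r+s}$ with $s\ge0$. In late runs $\hat x=x$, so $\xi_t=\sigma^t\theta$ for a column $\theta$ of functionals. Every trajectory is the tail of a late run, so (2.5) holds. By Lemma 3.1, we may assume that the entries of $\theta$ are independent modulo $\mathcal Y_0$. Put

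$$\mathcal W=\langle\theta\rangle,\qquad \mathcal L=\langle\eta^0_0,\ \eta^i_0-2\eta^i_{-1}\ (1\le i\le m)\rangle .$$

Every nonzero member of $\mathcal L$ has degree $0$. Every member of $\mathcal Y_0\setminus\mathcal L$ has degree $r$.

The largest degree in $\mathcal W$ is less than $r$, for otherwise $\sigma\mathcal W\subseteq\mathcal W+\mathcal Y_0$ would fail. Consequently,

$$\text{every member of }\mathcal W+\mathcal Y_0\text{ of degree less than }r\text{ lies in }\mathcal W+\mathcal L. \tag{4.1}$$

In particular $\mathcal X_0\subseteq\mathcal W+\mathcal L$. Since $\mathcal L\subseteq\mathcal X_0$, this gives $\dim(\mathcal W\cap\mathcal X_0)\ge n-p$.

For $1\le i\le m$, write $\eta^i_{-1}=g_{i,0}+\ell_i$ with $g_{i,0}\in\mathcal W$ and $\ell_i\in\mathcal L$. We claim that the $\ell_i$ are independent. If $\sum\alpha_i\ell_i=0$, then $\sum\alpha_i\eta^i_{-1}=c\theta$ for some row $c$. Applying $\sigma-2$ gives a member of $\mathcal L$, so $c(F-2I)\theta\in\mathcal Y_0$. Independence modulo $\mathcal Y_0$ gives $c(F-2I)=0$. Stability then gives $c=0$, and so all $\alpha_i$ vanish.

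It follows that every nontrivial combination of the $g_{i,0}$ has degree exactly $0$. For $s=1,\dots,r-1$, use (4.1) to choose $g_{i,s}\in\mathcal W$ with $\sigma g_{i,s-1}-g_{i,s}\in\mathcal L$. By induction, every nontrivial combination of $g_{1,s},\dots,g_{m,s}$ has degree exactly $s$. These $m(r-1)$ functionals are therefore independent modulo $\mathcal X_0$, and

$$q\ge\dim\mathcal W\ge n-p+m(r-1)=(2m+1)r=lr.\qquad∎$$

For instance, $m=9$ and $r=10$ give a system with $119$ states. A periodic filter of order $110$ is convergent, whereas every asymptotically unbiased time-invariant filter has order at least $190$.

**Non-uniqueness of the delay.** Take $m=1$ and delete $\eta^0$, together with its input and output. Then

$$CH=\operatorname{col}(0,1),\qquad CA^jH=0\quad(0<j<r),\qquad CA^rH=\operatorname{col}(1,0).$$

The rank condition of [1] holds at both delay $0$ and delay $r$. This disproves [1, Conjecture 3.1].

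## 5. Relationship with Existing Filters

If $l=p$ and $\pi_0=p$, we may take $N=I$. Theorem 2.3 then reduces to the asymptotic statement of [1, Theorem 2.2]. The assertion about unbiasedness in that theorem corresponds to our finite-time statement, for which zeros at the origin do no harm.

Theorem 2.3 also explains the twelve-state example of [1]. There $l=3$, $p=2$ and $\operatorname{rank}CH=1$, so the admissible gain is unique and $(A,H,NC)$ is square. The additional nonzero eigenvalues are invariant zeros of this square system, and no admissible gain can move them.

For $r=0$, formula (2.3) gives the familiar reduced order $n-\operatorname{rank}C$. In that case Theorem 2.3 is the counterpart, for the bias, of the stability criterion in [6], and it needs no reachability assumption on the process noise.

## 6. Remarks

The lower bound has a nonlinear version. Let $(A,H)$ be controllable. Suppose a filter with continuous state-update maps and a fixed initial state recovers $x_t$ exactly on all noise-free trajectories, from some fixed time on. Such a filter can exist only if $\pi_r=p$, by the argument of Theorem 2.1 i). Applying (2.4) to the difference of two members of $\mathcal T$ shows that $\tau\mapsto\xi_t$ is a continuous injection of $\mathcal T$ into $\mathbb R^q$ for large $t$. Invariance of domain gives $q\ge q_r$.

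The results concern order and convergence, and we make no claim of minimum variance. The filter in Theorem 2.2 i) can have unbounded error covariance if $F$ is unstable. The periodic filter has bounded covariance, but the bound may be large.

When $\pi_1<p$, we have not determined which of $q_r$ and $q_r+1$ is the least order of a convergent filter. The lower bounds use controllability and allow unbounded inputs. The constructions do not need controllability.

## 7. Conclusions

We extended the relation between invariant zeros and delayed reconstruction in [1] to systems that are non-square or fail its rank condition, and we determined the memory required. The main results are as follows.

1. Every $r$-delay invertible, minimum-phase system has an asymptotically unbiased filter of order $q_r$. For controllable systems, this order is least among all linear filters.
2. One more state and periodic gains give convergence from every starting time and bounded error covariance. For controllable systems with $\pi_1=p$, the zeros of $(A,H,C_2)$ decide whether a convergent filter needs that state.
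3. Time-invariant filters can need asymptotically twice as many states.
4. For $\pi_0=p$, $R>0$ and $P_0>0$, the filter of [1] is asymptotically unbiased exactly when $(A,H,NC)$ is minimum phase. Its delay need not be unique.

The case $\pi_1<p$ of the second item and the trade-off between order and variance remain to be studied.
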